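# Asymptotic Capacity of Weakly Coupled Multi-Cell Relay Networks under Interference Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a fixed number $L$ of cells, each with a source, a destination and $N$ relays, with static Rayleigh channels and inter-cell interference on the second hop. The relays may use arbitrary block codes, but each cell may cause interference power at most $\theta\le N^{1/(200L)}$ at each neighbor. We determine the Shannon capacity, including its constant term, as $N\to\infty$ in three cases. For regular networks satisfying an explicit weak-coupling condition, we find the max-min and sum capacities for every fixed $\theta>0$. For $\theta\to\infty$, we find the whole capacity region of two weakly coupled cells, and of $L$ cells with identically distributed links. In each case amplify-and-forward beamforming is asymptotically optimal among all codes. The interference limit is essential. Without it, and at a sufficiently large relay power independent of $N$, a nonlinear scheme brings two cells simultaneously within any prescribed gap of their interference-free capacities.**

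## I. Introduction

Cooperating relays can steer a forwarded signal away from a neighboring cell. They cannot do the same with their own noises, which are independent. Ramezani-Kebrya, Dong, Liang, Boudreau and Casselman [1] found the amplify-and-forward (AF) beamformer that minimizes the resulting interference, and asked how the cells' interference levels should be set to maximize the smallest signal-to-interference-plus-noise ratio (SINR). In [2], the design was extended to several neighbors and to prescribed interference limits. These works assume that relays amplify and that destinations treat interference as noise. They leave open whether either choice is right, and whether interference power should be minimized at all.

Large relay networks have been studied in [3]–[8]. In [3] and [4], AF is shown to approach the cut-set bound of networks with one source and one destination. In [5]–[7], scaling laws are obtained for several streams or pairs, without the constant term of the capacity. The symmetric diamond network is solved within 1.8 bits in [8]. Received-power constraints are studied in [9], and interference limits are used in [10] to parametrize the rates of multi-cell linear beamforming. Treating interference as noise is sum-rate optimal in sufficiently weak single-hop interference channels [11], and constant-gap results exist for certain two-hop interference networks [12]. To our knowledge, no earlier converse determines the cost of interference between large relay cells. The difficulty is that relays can code their noise so that a neighbor may decode or avoid it. Moreover, the block length grows before $N$ does, so a fixed-dimensional central limit theorem does not apply.

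In this work, we prove an outer bound for all codes that keep the interference below a small power of $N$, and show that it is tight in three families of Rayleigh networks. For example, take $L$ cells in which all links have unit variance, as in the simulations of [1], and let the limit grow slowly. With source power $P_0$, the capacity region is asymptotically

$$\sum_{k=1}^L \exp(R_k)\le NP_0 .$$

Thus equal-rate cells each lose $\log L$, however they code. For weakly coupled regular networks with a fixed limit, capacity is attained when every cell solves the problem of [1], [2] with an explicit SNR target. We then show that two cells with enough relay power can avoid almost all of the loss by sending interference that is much stronger, but lies on a lattice.

The main new tool is Lemma 3. It shows, uniformly in the dimension, that a Gaussian average which is uncorrelated with a noisy sum of many independent vectors can hardly be estimated from that sum. We combine it with a transportation argument adapted from Bai, Wu and Özgür [13]. The nonlinear scheme draws on lattice alignment [14] and modulo-lattice modulation [15].

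Section II gives the model. Section III treats capacity under interference limits, Section IV removes the limits, and Section V concludes.

*Notation:* Logarithms are natural. For a $d\times d$ matrix, $\tau(\mathbf A)\triangleq\operatorname{tr}(\mathbf A)/d$. The variables $e_0,e_1,\dots$ are independent exponentials of mean one. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\tilde O$ hides powers of $\log N$. The terms "with high probability" (w.h.p.), $o_P$ and $O_P$ refer to the channel draw as $N\to\infty$.

## II. System Model and Problem Formulation

### A. System Model

We consider one subchannel of the system in [1], with all $L\ge2$ cells active. Cell $k$ has a set $\mathcal N_k$ of $N$ single-antenna relays. Each hop is used $n$ times. Relay $j\in\mathcal N_k$ and destination $\ell$ receive

$$\mathbf y_j=h_j\mathbf s_k+\mathbf z_j,\qquad \mathbf r_\ell=\sum_{k=1}^L\sum_{j\in\mathcal N_k}g_{\ell j}\mathbf x_j+\mathbf n_\ell, \tag{1}$$

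where $\mathbf s_k$ and $\mathbf x_j$ are the source and relay signals, and the noises are independent $\mathcal{CN}(\mathbf 0,\mathbf I_n)$.

The gains $h_j\sim\mathcal{CN}(0,1)$ and $g_{\ell j}\sim\mathcal{CN}(0,\rho_{\ell k})$, $j\in\mathcal N_k$, are drawn independently, stay constant, and are known to all nodes. We take $\rho_{kk}=1$. Distinct cells are *neighbors* if $\rho_{\ell k}>0$. We assume that this relation is symmetric and that every cell has a neighbor. Let $\mathcal E$ be the set of ordered pairs of neighbors.

### B. Problem Formulation

Each source encodes an independent message for its own destination. The signal $\mathbf x_j$ may be any function of $\mathbf y_j$ and of private randomness. We require $\mathbb E\|\mathbf s_k\|^2\le nP_0$, $\mathbb E\|\mathbf x_j\|^2\le nP_r$, and

$$\mathbb E\Big\|\sum_{j\in\mathcal N_k}g_{\ell j}\mathbf x_j\Big\|^2\le n\theta,\qquad (\ell,k)\in\mathcal E. \tag{2}$$

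Let $\mathcal C_N(\theta)$ be the capacity region, in nats per use of each hop. The parameters $L$, $\rho_{\ell k}$, $P_0>0$ and $P_r>0$ are fixed as $N$ grows. Define

$$\gamma_k\triangleq\frac{\exp(R_k)}{NP_0},\qquad \eta\triangleq\frac1{200L}.$$

The first-hop cut gives $R_k\le\log(1+P_0\sum_{j\in\mathcal N_k}|h_j|^2)$, that is, $\gamma_k\le1+o_P(1)$.

AF relays send $\mathbf x_j=w_j\mathbf y_j$. For a noise level $\sigma^2$ and a target $S$, the min-max interference problem [1], [2] of cell $k$ is

$$\begin{aligned}\min_{\{w_j\}}\ &\max_{\ell\ne k}\ P_0\Big|\sum_j g_{\ell j}w_jh_j\Big|^2+\sum_j|g_{\ell j}w_j|^2\\ \text{subject to }\ &|w_j|^2(1+P_0|h_j|^2)\le P_r,\qquad \frac{P_0|\sum_jg_{kj}w_jh_j|^2}{\sigma^2+\sum_j|g_{kj}w_j|^2}\ge S,\end{aligned} \tag{3}$$

where $j$ ranges over $\mathcal N_k$.

## III. Capacity under Interference Limits

### A. An Outer Bound for All Codes

For $\boldsymbol\nu\succeq\mathbf 0$ and $\lambda\ge0$, define

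$$\Upsilon(\boldsymbol\nu,\lambda)\triangleq\sup\sum_{k=1}^L\Big\{\nu_k\,\mathbb E\,\tau\Big[e_k\mathbf Q_k\Big(e_k\mathbf Q_k+\sum_{\ell\ne k}\rho_{\ell k}e_\ell(\mathbf Q_\ell+\lambda\mathbf I)\Big)^{-1}\Big]-\tau(\mathbf Q_k)\Big\}. \tag{4}$$

The supremum is over real positive definite $\mathbf Q_1,\dots,\mathbf Q_L$ of any common dimension.

*Theorem 1:* Fix $\boldsymbol\nu$ and $\lambda$. Let $\theta=\theta_N\le N^\eta$, with $\lambda\theta$ bounded. Then, uniformly over $\mathcal C_N(\theta)$,

$$\sum_k\nu_k\gamma_k\le\Upsilon(\boldsymbol\nu,\lambda)+\lambda\theta|\mathcal E|+o_P(1). \tag{5}$$

*Proof:* See Appendices A and B. ■

Theorem 1 needs no weak-coupling assumption. Such assumptions are used below only to reduce (4) to a scalar problem.

### B. The Beamweights

Fix $T>1$. Call a relay *active* if the moduli of all its nonzero gains, including $h_j$, lie in $[1/T,T]$.

*Lemma 1:* For $j\in\mathcal N_k$, let $\psi_j$ be a fixed bounded function of the gains of relay $j$. Suppose that it vanishes on inactive relays and does not depend on the phases of $g_{\ell j}$, $\ell\neq k$. W.h.p., the active $\psi_j$ can be changed by $O_P(N^{-1/2})$, uniformly in $j$, so that $\sum_jg_{\ell j}\psi_jh_j=0$ for all $\ell\ne k$.

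*Proof:* Each sum has bounded independent terms of mean zero, so it is $O_P(\sqrt N)$. Consider the vectors $(g_{\ell j}h_j)_{j\text{ active}}$, one for each neighbor. Their entries are bounded, and their Gram matrix divided by $N$ tends to a positive diagonal matrix. Orthogonal projection onto the solution space therefore gives the claim. ■

For positive $q_1,\dots,q_L$, define $\phi_{k\ell}\triangleq q_\ell\rho_{\ell k}e_\ell/\sum_iq_i\rho_{ik}e_i$.

*Proposition 1:* Fix $b,\epsilon>0$. W.h.p., cell $k$ has AF weights that use power $O(1/N)$ per relay and null its source signal at all neighbors. Up to factors $1\pm\epsilon$, they give signal power $NP_0b(\mathbb E\phi_{kk})^2$ at destination $k$, and forwarded noise power $b(q_k/q_\ell)\mathbb E[\phi_{kk}\phi_{k\ell}]$ at each destination $\ell$.

*Proof:* On active relays, take

$$w_j=\sqrt{b/N}\,\psi_j,\qquad \psi_j=\frac{q_kh_j^*g_{kj}^*}{\sum_\ell q_\ell|g_{\ell j}|^2},$$

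corrected by Lemma 1. Apply the law of large numbers. The limits tend to the stated values as $T\to\infty$, so a large fixed $T$ suffices. ■

### C. Regular Networks

A network is *regular* if every cell has $D$ neighbors and all nonzero cross variances equal $\rho$. Examples are the linear and hexagonal layouts of [16] with wrap-around. Define

$$\Gamma(\theta)\triangleq\mathbb E\,\frac{e_0}{e_0+\rho\big(1+\frac1{D\theta}\big)(e_1+\dots+e_D)},\qquad 0<\theta\le\infty. \tag{6}$$

Our weak-coupling condition is $\Gamma(\infty)\ge1/2$. For $D=1$ it is equivalent to $\rho\le1$. For any $D$, Jensen's inequality shows that $D\rho\le0.6$ suffices, since $\mathbb E[e_0/(e_0+0.6)]>0.503$.

*Lemma 2:* Let $r=\rho(e_1+\dots+e_D)/e_0$ and $f(p)=\mathbb E[p/(p+r(1-p))]$. If $\Gamma(\infty)\ge1/2$, then

$$f(p)+f(p')\le2f\Big(\frac{p+p'}2\Big)\qquad\text{for } p,p'\ge0,\ p+p'\le1. \tag{7}$$

In particular, $f$ is concave on $[0,1/2]$.

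*Proof:* The derivative $f'(p)=\mathbb E[r/(p+r(1-p))^2]$ is convex. Hence $f(m+y)+f(m-y)-2f(m)$ is nondecreasing in $m$, and it suffices to treat $p'=1-p$ with $0<p<1$.

Put $\omega=p/p'+p'/p\ge2$. The density of $\log r$ is $\varrho(z)=D\rho e^{-z}(1+\rho e^{-z})^{-D-1}$, and direct calculation gives

$$2f(\tfrac12)-f(p)-f(p')=(\omega-2)\int_0^\infty\frac{\tanh(z/2)}{\omega+2\cosh z}\,[\varrho(-z)-\varrho(z)]\,dz. \tag{8}$$

The function $\log[\varrho(-z)/\varrho(z)]$ vanishes at zero and has derivative

$$1-D+\frac{(D+1)(1-\rho^2)}{1+2\rho\cosh z+\rho^2}.$$

The hypothesis implies $\rho\le1$, so this function is concave for $z\ge0$. Thus $\varrho(-z)-\varrho(z)$ is nonnegative up to some $z_0\in[0,\infty]$ and nonpositive afterwards. The integral in (8) is therefore at least

$$\frac{\mathbb E[(1-r)/(1+r)]}{\omega+2\cosh z_0}=\frac{2\Gamma(\infty)-1}{\omega+2\cosh z_0}\ge0.\qquad■$$

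*Theorem 2:* Consider a regular network with $\Gamma(\infty)\ge1/2$. For every fixed $\theta\in(0,\infty)$, the maxima of $\min_kR_k$ and of $\frac1L\sum_kR_k$ over $\mathcal C_N(\theta)$ both equal

$$\log\big(NP_0\Gamma(\theta)\big)+o_P(1). \tag{9}$$

This rate is approached, as $\epsilon\downarrow0$, when every cell solves (3) with $\sigma^2=1+D\theta$ and $S=(1-\epsilon)NP_0\Gamma(\theta)$. If instead $\theta\to\infty$ with $\theta\le N^\eta$, then (9) holds with $\Gamma(\infty)$.

*Proof:* For achievability, apply Proposition 1 in cell $k$ with $q_k=1$ and $q_\ell=1+1/(D\theta)$ for $\ell\ne k$. Then $\mathbb E\phi_{kk}=\Gamma(\theta)$. Choose $b$ so that $b\,\mathbb E[\phi_{kk}(1-\phi_{kk})]=1+D\theta$. Up to factors arbitrarily close to one, the interference at each neighbor is $\theta$, and the ratio in (3) is

$$\frac{NP_0b\,\Gamma(\theta)^2}{1+D\theta+b\,\mathbb E\phi_{kk}^2}=NP_0\Gamma(\theta).$$

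Reducing $b$ slightly shows that, w.h.p., (3) is feasible with optimal value at most $\theta$. If every cell uses an optimal solution, each destination receives total interference at most $D\theta$. Gaussian codebooks then achieve $\log(1+S)$. For $\theta\to\infty$, use this design with an arbitrarily large fixed limit.

For the converse, take $\boldsymbol\nu=\mathbf 1$ in (4). Among the neighbors of $k$, the ratios $e_\ell/\sum_i e_i$ have mean $1/D$ and are independent of $\sum_i e_i$. By convexity of the matrix inverse, the $k$-th expectation in (4) is at most

$$\frac1D\sum_{\ell:(\ell,k)\in\mathcal E}\mathbb E\,\tau\big[\mathbf Q_k(\mathbf Q_k+r(\mathbf Q_\ell+\lambda\mathbf I))^{-1}\big].$$

For a neighboring pair $\{k,\ell\}$, put $\boldsymbol\Omega=\mathbf Q_k+\mathbf Q_\ell+\lambda\mathbf I$, $\mathbf P=\boldsymbol\Omega^{-1/2}\mathbf Q_k\boldsymbol\Omega^{-1/2}$ and $\mathbf P'=\boldsymbol\Omega^{-1/2}\mathbf Q_\ell\boldsymbol\Omega^{-1/2}$. The contribution of this pair to (4) is at most

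$$\tfrac1D\big[\tau f(\mathbf P)+\tau f(\mathbf P')-\tau(\mathbf Q_k+\mathbf Q_\ell)\big].$$

Since $\mathbf P\preceq\mathbf I-\mathbf P'$, their eigenvalues, paired in opposite orders, sum to at most one. Lemma 2 gives $\tau f(\mathbf P)+\tau f(\mathbf P')\le2f(p)$, where $p=\tau(\mathbf P+\mathbf P')/2\le1/2$. There are $LD/2$ pairs, so $\Upsilon(\mathbf 1,0)\le Lf(1/2)=L\Gamma(\infty)$. This is the bound needed when $\theta\to\infty$.

For $\lambda>0$, we have $1-2p=\lambda\tau(\boldsymbol\Omega^{-1})\ge\lambda/\tau(\boldsymbol\Omega)$. Hence $\tau(\mathbf Q_k+\mathbf Q_\ell)\ge2\lambda p/(1-2p)$, and (5) yields

$$\frac1L\sum_k\gamma_k\le\max_{0\le p<1/2}\Big\{f(p)-\lambda\Big(\frac p{1-2p}-D\theta\Big)\Big\}+o_P(1).$$

Take $p^o=D\theta/(1+2D\theta)$ and $\lambda=f'(p^o)(1-2p^o)^2$. The expression in braces is concave and stationary at $p^o$, where it equals $\Gamma(\theta)$. Concavity of the logarithm completes the proof. ■

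For two cells, $\Gamma(\theta)=\Psi(\rho(1+1/\theta))$, where

$$\Psi(x)\triangleq\mathbb E\,\frac{e_0}{e_0+xe_1}=\frac{1-x+x\log x}{(1-x)^2},\qquad\Psi(1)=\tfrac12 .$$

With $\rho=1$, limits of $-10$, $0$ and $10$ dB give $\Gamma\approx0.164$, $0.386$ and $0.484$.

### D. Capacity Regions

*Theorem 3:* Let $\theta\to\infty$ with $\theta\le N^\eta$. The set of vectors $\boldsymbol\gamma$ corresponding to $\mathcal C_N(\theta)$ converges in probability, in Hausdorff distance, to the following subset of $\mathbb R_+^L$.

1) If $L=2$ and $\rho_{12}\rho_{21}\le1$, the limit is
$$\bigcup_{0\le s\le\infty}\{\boldsymbol\gamma:\ \gamma_1\le\Psi(\rho_{21}/s),\ \gamma_2\le\Psi(\rho_{12}s)\}. \tag{10}$$

2) If $\rho_{\ell k}=1$ for all $\ell,k$, the limit is $\{\boldsymbol\gamma:\sum_k\gamma_k\le1\}$.

*Proof:* Use Proposition 1 with the same $q_1,\dots,q_L$ in all cells, and put $\Gamma_k=\mathbb E\phi_{kk}$. The matrix $\Pi_{k\ell}=\mathbb E[\phi_{kk}\phi_{k\ell}]/\Gamma_k$ is stochastic and positive. Let $\boldsymbol\pi$ be its stationary distribution, and give cell $k$ the parameter $b_k=\beta\pi_k/(q_k\Gamma_k)$. The total forwarded noise at destination $\ell$ is $\beta\pi_\ell/q_\ell=b_\ell\Gamma_\ell$. Its SINR is therefore $NP_0b_\ell\Gamma_\ell^2/(1+b_\ell\Gamma_\ell)$. Taking $\beta$ large approaches the point $(\Gamma_1,\dots,\Gamma_L)$.

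In case 1, these points trace the curve in (10), with $s=q_1/q_2$. In case 2, take a positive $\boldsymbol\gamma$ summing to one. The function $\sum_k\gamma_k\log q_k-\mathbb E\log\sum_kq_ke_k$ is scale invariant and tends to $-\infty$ when $\max_kq_k/\min_kq_k\to\infty$. It thus has a maximizer, at which $\Gamma_k=\gamma_k$.

For the converse in case 2, all the inverses in (4) coincide when $\lambda=0$, so $\Upsilon(\mathbf 1,0)\le1$. In case 1, simultaneous diagonalization of $\mathbf Q_1$ and $\mathbf Q_2$ by congruence gives

$$\Upsilon(\boldsymbol\nu,0)\le\sup_s\ \nu_1\Psi(\rho_{21}/s)+\nu_2\Psi(\rho_{12}s).$$

It remains to show that (10) is convex. The function $z\mapsto\Psi(\exp z)$ is the tail probability of a sum of two independent logistic variables. The density $\varrho$ of this sum is symmetric and log-concave. With $u=\log(s/\rho_{21})$, the boundary has slope $-\varrho(u+\log(\rho_{12}\rho_{21}))/\varrho(u)$. This is nonincreasing in $u$ when $\rho_{12}\rho_{21}\le1$. Hence (10) is convex, and Theorem 1 with finitely many $\boldsymbol\nu$ proves the converse to any prescribed accuracy. ■

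For two cells, $\pi_1\Pi_{12}=\pi_2\Pi_{21}$, so the interference powers caused by cells 1 and 2 are in the ratio $s$. This answers the question in [1] asymptotically for $\rho_{12}\rho_{21}\le1$ and limits up to $N^\eta$. The two levels should be large and in the ratio $\sqrt{\rho_{21}/\rho_{12}}$. The resulting common SINR is $NP_0\Psi(\sqrt{\rho_{12}\rho_{21}})$, and no code obeying such limits gives an asymptotically higher common rate.

## IV. Removing the Interference Limit

*Theorem 4:* Let $L=2$ and $\rho_{12},\rho_{21}>0$, and drop the constraint (2).

1) For every $\epsilon>0$ there is $P^o$, independent of $N$, such that if $P_r\ge P^o$, then w.h.p. $R_1=R_2=\log(NP_0)-\epsilon$ is achievable with symbol-by-symbol relays.

2) If $\rho_{12}\rho_{21}\le1$, then for every fixed $P_r>0$, w.h.p. the max-min capacity exceeds that of $\mathcal C_N(N^\eta)$ by at least a positive constant.

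*Proof:* Cell 1 will transmit strongly enough to ignore cell 2. All strong signals will lie on one lattice at destination 2, which recovers a weak analog signal modulo that lattice.

Use Gaussian source symbols. On the active relays of cell $k$, take $\psi_j=h_j^*/g_{kj}$, corrected by Lemma 1. Then

$$F_k\triangleq\sum_{j\in\mathcal N_k}g_{kj}\psi_jy_j=\alpha_ks_k+\text{Gaussian noise}.$$

Both $\alpha_k$ and the noise variance are $N(\chi_k+o_P(1))$, where $\chi_k\to1$ as $T\to\infty$. Thus $F_k/\alpha_k$ estimates $s_k$ with mean-square error $(1+o_P(1))/(N\chi_k)$.

Fix $\beta\ge1$. Let $\mathcal R$ round the real and imaginary parts to adjacent multiples of $\beta^4$, randomly and without bias. The active relays send

$$x_j=\begin{cases}\mathcal R(\beta^5g_{2j}\psi_jy_j)/g_{2j},&j\in\mathcal N_1,\\ \mathcal R(\beta^4g_{2j}\psi_jy_j)/g_{2j}+\beta\psi_jy_j/\sqrt N,&j\in\mathcal N_2.\end{cases} \tag{11}$$

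In the following, implied constants do not depend on $\beta$ or $N$. The relay powers are $O(\beta^{10})$. Given the observations, the rounding errors are independent, centered and bounded by $\sqrt2\beta^4$. Their contribution at either destination therefore has $L^4$ norm $O(\beta^4\sqrt N)$. Since the cross signals are nulled,

$$\|r_1-\beta^5F_1\|_4=O(\beta^4\sqrt N),\qquad\|r_2-(\beta^4+\beta/\sqrt N)\alpha_2s_2\|_4=O(\beta^5\sqrt N).$$

Destination 1 thus obtains $F_1/\alpha_1$ with $L^2$ error $O(1/(\beta\sqrt N))$. Destination 2 obtains a coarse estimate $\tilde s$ with $\|\tilde s-s_2\|_4=O(\beta/\sqrt N)$.

Modulo the lattice $\beta^4\mathbb Z[i]$, the known quantity $r_2-\beta\alpha_2\tilde s/\sqrt N$ equals

$$u\triangleq\beta(F_2-\alpha_2\tilde s)/\sqrt N+n_2,\qquad\|u\|_4=O(\beta^2).$$

Let $u'$ be its representative of smallest modulus. Then $|u'-u|\le2|u|\mathbf 1\{|u|\ge\beta^4/2\}\le4|u|^2/\beta^4$, so $\|u'-u\|_2=O(1)$. Destination 2 forms

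$$\tilde s+\frac{\sqrt N\,u'}{\beta\alpha_2}=\frac{F_2}{\alpha_2}+\frac{\sqrt N\,(n_2+u'-u)}{\beta\alpha_2},$$

whose last term also has $L^2$ norm $O(1/(\beta\sqrt N))$.

Both destinations therefore reach mean-square error $\mathrm{MSE}_k\le(1+O(1/\beta)+o_P(1))/(N\chi_k)$. Random coding achieves $I(s_k;r_k)\ge\log(P_0/\mathrm{MSE}_k)$. Choosing $T$ and then $\beta$ large proves part 1.

For part 2, choose $\epsilon<-\log\Psi(\sqrt{\rho_{12}\rho_{21}})$. Use (11) for a fraction $\min\{1,P_r/(2P^o)\}$ of the time, and the AF design of Theorem 3 otherwise. ■

By the first-hop cut, part 1 is within $\epsilon+o_P(1)$ of what either cell could achieve alone. Yet the scheme causes interference power of order $N$.

## V. Conclusion

We have determined the asymptotic capacity of three families of multi-cell Rayleigh relay networks under interference limits. In these networks, no code improves asymptotically on AF beamforming. For two weakly coupled cells, a better max-min rate is possible, but only with interference power that grows polynomially in $N$. The exponent $\eta$ and the rates of convergence have not been optimized. Limits between $N^\eta$ and $N$, stronger coupling, and the unconstrained capacity of three or more cells remain open.

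## Appendix A: Three Gaussian Lemmas

Let $\mathcal N$ denote the standard Gaussian law on $\mathbb R^d$. We use Talagrand's inequality [17] and the logarithmic Sobolev inequality [18]:

$$W_2^2(\mu,\mathcal N)\le2D(\mu\|\mathcal N)\le\mathbb E_\mu\|\nabla\log(d\mu/d\mathcal N)\|^2, \tag{12}$$

where $W_2$ is the quadratic Wasserstein distance and $D(\cdot\|\cdot)$ is relative entropy.

We also use two standard facts about Hermite expansions. Split a standard Gaussian vector as $\mathbf z'+\mathbf z''$, with independent parts of covariances $\beta\mathbf I$ and $(1-\beta)\mathbf I$. Conditioning on $\mathbf z'$ multiplies the energy of a degree-$p$ component by $\beta^p$. The gradient in $\mathbf z'$ of the resulting component has $p/\beta$ times that component's energy.

*Lemma 3:* Let $(\mathbf z_j,\boldsymbol\xi_j)$ be at most $m$ independent pairs, with $\mathbf z_j$ standard Gaussian in $\mathbb R^d$ and $V\triangleq\frac1d\sum_j\mathbb E\|\boldsymbol\xi_j-\mathbb E\boldsymbol\xi_j\|^2<\infty$. Let $\mathbf w$ be an independent standard Gaussian vector of the same dimension as the $\boldsymbol\xi_j$. Put

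$$\mathbf y=\sum_j\boldsymbol\xi_j+\mathbf w,\qquad\mathbf q=\sum_jb_j\mathbf z_j+\mathbf C\mathbf w,$$

where the scalars $b_j$ and the matrix $\mathbf C$ satisfy $\operatorname{Cov}(\mathbf q)\preceq\mathbf I$. Then

$$\frac1d\,\mathbb E\big\|\mathbb E[\mathbf q|\mathbf y]\big\|^2\le\frac{\|\operatorname{Cov}(\mathbf q,\mathbf y)\|_F}{\sqrt d}+m^{1/3}(1+2V)\max_j|b_j|+2m^{-1/6}. \tag{13}$$

*Proof:* Center the $\boldsymbol\xi_j$. Define

$$\mathbf f=\mathbb E[\mathbf q|\mathbf y],\quad \mathbf f_j=\mathbb E[\mathbf f|\boldsymbol\xi_j],\quad \mathbf J=\mathbb E[\mathbf f\mathbf w^T],\quad \mathbf J_j=\mathbb E[\mathbf f\mathbf w^T|\boldsymbol\xi_j].$$

Since $\operatorname{Cov}(\mathbf f)\preceq\mathbf I$, the spectral norm of $\mathbf J$ is at most one. The vectors $\mathbf f_j$ and $(\mathbf J_j-\mathbf J)\mathbf w$ are projections of $\mathbf f$ onto mutually orthogonal subspaces of $L^2$. Hence

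$$\sum_j\mathbb E\|\mathbf f_j\|^2\le d,\qquad\sum_j\mathbb E\|\mathbf J_j-\mathbf J\|_F^2\le d. \tag{14}$$

With $\boldsymbol\delta_j=\mathbf f_j-\mathbf J\boldsymbol\xi_j$,

$$\mathbb E\|\mathbf f\|^2=\mathbb E\langle\mathbf q,\mathbf f\rangle=\langle\operatorname{Cov}(\mathbf q,\mathbf y),\mathbf J\rangle+\sum_jb_j\,\mathbb E\langle\mathbf z_j,\boldsymbol\delta_j\rangle. \tag{15}$$

The first term is at most $\sqrt d\,\|\operatorname{Cov}(\mathbf q,\mathbf y)\|_F$.

Split $\mathbf w=\mathbf w'+\mathbf w''$ as above, and let $\mathbf u_j=\boldsymbol\xi_j+\mathbf w'$. Expanding in $\mathbf w$ for fixed $\boldsymbol\xi_j$ gives

$$\mathbb E[\mathbf f|\boldsymbol\xi_j,\mathbf w']=\mathbf f_j+\mathbf J_j\mathbf w'+\mathbf t_j,$$

where $\mathbf t_j$ contains the degrees two and higher, so $\mathbb E\|\mathbf t_j\|^2\le\beta^2d$. The left side is a function of $\mathbf u_j$. Subtracting $\mathbf J\mathbf u_j$ shows that $\boldsymbol\delta_j+\boldsymbol\epsilon_j$ is a function of $\mathbf u_j$, where

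$$\boldsymbol\epsilon_j=(\mathbf J_j-\mathbf J)\mathbf w'+\mathbf t_j,\qquad\sum_j\mathbb E\|\boldsymbol\epsilon_j\|^2\le(\beta+m\beta^2)d.$$

With $\hat{\mathbf z}_j=\mathbb E[\mathbf z_j|\mathbf u_j]$, it follows that

$$\mathbb E\langle\mathbf z_j,\boldsymbol\delta_j\rangle=\mathbb E\langle\hat{\mathbf z}_j,\boldsymbol\delta_j\rangle-\mathbb E\langle\mathbf z_j-\hat{\mathbf z}_j,\boldsymbol\epsilon_j\rangle.$$

By (12) and the capacity of the Gaussian channel,

$$\mathbb E\|\hat{\mathbf z}_j\|^2\le2I(\mathbf z_j;\mathbf u_j)\le2I(\boldsymbol\xi_j;\mathbf u_j)\le\mathbb E\|\boldsymbol\xi_j\|^2/\beta.$$

Now use Cauchy–Schwarz, (14), $\|\boldsymbol\delta_j\|\le\|\mathbf f_j\|+\|\boldsymbol\xi_j\|$ and $\sum_jb_j^2\le1$. The sum in (15) is at most

$$d\Big[\beta^{-1/2}(\sqrt V+V)\max_j|b_j|+\sqrt{\beta+m\beta^2}\Big].$$

Taking $\beta=m^{-2/3}$ proves (13). ■

The next lemma is a variant of the relay inequality in [13].

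*Lemma 4:* Let $\mathbf s\in\mathbb R^d$ take finitely many values. Let $\mathbf y$ and $\mathbf u$ be observations of $\mathbf s$ in independent white Gaussian noises, with $\mathbf u$ no noisier than $\mathbf y$. Let $\boldsymbol\zeta$ be generated from $\mathbf y$ and independent randomness. If $I(\mathbf y;\boldsymbol\zeta|\mathbf s)\le\alpha d$, then

$$I(\mathbf s,\mathbf y;\boldsymbol\zeta|\mathbf u)\le d(\alpha+\sqrt{2\alpha}).$$

*Proof:* The left side equals $I(\mathbf y;\boldsymbol\zeta|\mathbf s)+I(\boldsymbol\zeta;\mathbf s)-I(\boldsymbol\zeta;\mathbf u)$. By data processing and scaling, we may assume that both noises have unit variance. We may also assume $\alpha>0$.

Apply Talagrand's inequality conditionally on $(\mathbf s,\boldsymbol\zeta)$. This gives $\mathbf u'$ such that $(\mathbf s,\boldsymbol\zeta,\mathbf u')$ has the law of $(\mathbf s,\boldsymbol\zeta,\mathbf u)$ and $\mathbb E\|\mathbf u'-\mathbf y\|^2\le2\alpha d$. Let $\mathbf y^+$ be $\mathbf y$ plus independent white Gaussian noise of variance $a$. Gaussian maximum entropy gives

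$$I(\boldsymbol\zeta;\mathbf s)-I(\boldsymbol\zeta;\mathbf y^+)\le I(\mathbf y;\mathbf s|\mathbf y^+)\le\tfrac d2\log(1+a),$$

$$I(\boldsymbol\zeta;\mathbf y^+)-I(\boldsymbol\zeta;\mathbf u')\le h(\mathbf y^+-\mathbf u')-h(\mathbf y^+-\mathbf y)\le\tfrac d2\log(1+2\alpha/a).$$

Add these inequalities and take $a=\sqrt{2\alpha}$. ■

*Lemma 5:* Let $\mathbf x$ be a randomized function of $h\mathbf s+\mathbf z$, where $h>0$ and $\mathbf z$ is standard Gaussian and independent of $\mathbf s$. Put $vd=\mathbb E\|\mathbf x-\mathbb E[\mathbf x|\mathbf s]\|^2$ and $\mathbf A=\mathbb E[\mathbf x\mathbf z^T|\mathbf s]$. Let $\mathbf u$ observe $\mathbf s$ in white Gaussian noise of variance $1/t$, with $\beta\triangleq h^2/t\le1/2$. There are functions $\hat{\mathbf x}(\mathbf u)$ and $\hat{\mathbf A}(\mathbf u)$ such that

$$\mathbb E\|\hat{\mathbf x}-\mathbb E[\mathbf x|\mathbf s]\|^2\le\beta vd,\qquad\mathbb E\|\hat{\mathbf A}-\mathbf A\|_F^2\le2\beta vd,\qquad\mathbb E\|\hat{\mathbf A}\|_F^2\le vd.$$

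*Proof:* The claims involve only the law of $(\mathbf s,\mathbf u)$, so we may realize $h\mathbf u=h\mathbf s+\mathbf z'$ with $\mathbf z=\mathbf z'+\mathbf z''$. Let $\hat{\mathbf x}=\mathbb E[\mathbf x|\mathbf u]=\mathbb E[\mathbf x|\mathbf s,\mathbf z']$, and let $\hat{\mathbf A}$ be its Jacobian with respect to $h\mathbf u$.

Given $\mathbf s$, let $\alpha_p$ be the degree-$p$ energy of $\mathbb E[\mathbf x|\mathbf s,\mathbf z]$. Then $\mathbb E\sum_{p\ge1}\alpha_p\le vd$. The three quantities to be bounded are the expectations of

$$\sum_{p\ge1}\beta^p\alpha_p,\qquad \sum_{p\ge2}p\beta^{p-1}\alpha_p,\qquad \sum_{p\ge1}p\beta^{p-1}\alpha_p.$$

The bounds follow from $\beta\le1/2$. ■

## Appendix B: Proof of Theorem 1

Identify $\mathbb C^n$ with $\mathbb R^d$, $d=2n$, and scale all signals by $\sqrt2$ so that the noises are standard. A complex gain acts as its modulus times a rotation. We may assume $h_j>0$. Every $o(1)$ below is uniform over codes and block lengths.

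*1) Grouping the relays:* Call $j\in\mathcal N_k$ *typical* if $N^{-\eta}\le|g_{\ell j}|\le\log N$ whenever $\rho_{\ell k}>0$. Let $v_jd=\mathbb E\|\mathbf x_j-\mathbb E[\mathbf x_j|\mathbf s_k]\|^2$. The relay outputs are independent given $\mathbf s_k$. Hence (2) implies, for every neighbor $\ell$,

$$\sum_{j\in\mathcal N_k}|g_{\ell j}|^2v_j\le\theta,\qquad\text{and so}\qquad\sum_{j\in\mathcal N_k\text{ typical}}v_j\le B\triangleq N^{3\eta}. \tag{16}$$

Put $\Delta=N^{-2\eta}$. For each typical relay, round every nonzero $|g_{\ell j}|$ down to a power of $1+\Delta$, and its phase down to a multiple of $2\pi/\lceil1/\Delta\rceil$. The rounded gains satisfy $|g_{\ell j}-\hat g_{\ell j}|=\tilde O(\Delta)$.

A *class* $c$ is specified by a cell and a possible rounded vector $(\hat g_{\ell c})_\ell$. There are $K=\tilde O(N^{4L\eta})$ classes. A relay of that cell falls in $c$ with probability $\pi_c\le\Delta$. Add to each class $\lceil N^{0.9}\rceil$ fictitious relays with $h_j=1$ and $\mathbf x_j=\mathbf 0$, and put $a_c=\sum_{j\in c}h_j^2$.

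Over the channel draw,

$$\mathbb E\sum_c|a_c/N-\pi_c|\le\sqrt{2LK/N}+2KN^{-0.1}=\tilde O(N^{-0.08}),$$

and a relay is atypical with probability $O(N^{-2\eta})$. Thus, w.h.p.,

$$\max_jh_j\le\log N,\qquad\sum_c|a_c/N-\pi_c|\le N^{-\eta},\qquad\sum_{j\text{ atypical}}h_j^2\le N^{1-\eta}. \tag{17}$$

Fix such channels. For large $N$, each class has at most $2N$ members, and $N^{0.9}\le a_c\le2N^{1-\eta}$.

*2) Side information:* Let $\kappa=1/\log N$ and $t=\kappa N$. Let $\mathbf u_k$ and $\mathbf u_k'$ observe $\mathbf s_k$ in fresh white Gaussian noises of variances $1/t$ and $N^{-1/2}$. Let $\mathcal G$ consist of all the $\mathbf u_k'$, together with the observations and private randomness of the atypical relays. A symbol without its index denotes the whole collection, and $\mathbf s_{-k}$ denotes the sources other than $k$. By (17),

$$I(\mathbf s_k;\mathcal G,\mathbf u|\mathbf s_{-k})\le n\log\big(1+P_0(t+\sqrt N+N^{1-\eta})\big)=n[\log(P_0t)+o(1)]. \tag{18}$$

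*3) Linearizing a class:* For $c$ in cell $k$, put $b_j=h_j/\sqrt{a_c}$ and

$$\bar{\mathbf z}_c=\sum_{j\in c}b_j\mathbf z_j,\qquad\bar{\mathbf y}_c=\sum_{j\in c}b_j\mathbf y_j=\sqrt{a_c}\,\mathbf s_k+\bar{\mathbf z}_c,\qquad\mathbf M_c=\sum_{j\in c}b_j\hat{\mathbf A}_j(\mathbf u_k').$$

Here $\hat{\mathbf A}_j$ is the estimate of $\mathbf A_j=\mathbb E[\mathbf x_j\mathbf z_j^T|\mathbf s_k]$ from Lemma 5. By Cauchy–Schwarz,

$$\mathbb E\|\mathbf M_c\|_F^2\le d\sum_{j\in c}v_j,\qquad\mathbb E\Big\|\mathbf M_c-\sum_{j\in c}b_j\mathbf A_j\Big\|_F^2=d\,\tilde O(BN^{-1/2}). \tag{19}$$

Let $\mathbf w_c,\mathbf w_c'$ be fresh standard Gaussian vectors, and let $\delta^{-2}=K\log^3N$. Define the nonlinear residual

$$\boldsymbol\zeta_c=\delta^{-1}\Big(\sum_{j\in c}\mathbf x_j-\mathbf M_c\bar{\mathbf y}_c\Big)+\mathbf w_c .$$

With $\bar\Delta=\sqrt{1-\Delta^2}$, also define

$$\mathbf p_c=\bar\Delta\bar{\mathbf z}_c+\Delta\mathbf w_c',\qquad\mathbf q_c=\Delta\bar{\mathbf z}_c-\bar\Delta\mathbf w_c',\qquad\tilde{\mathbf y}_c=\bar{\mathbf y}_c-\Delta\mathbf q_c=\sqrt{a_c}\,\mathbf s_k+\bar\Delta\mathbf p_c .$$

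The vectors $\mathbf p_c$ and $\mathbf q_c$ are independent standard Gaussians.

Given $(\mathbf s,\mathcal G)$, the pair $(\boldsymbol\zeta_c,\mathbf p_c/\Delta)$ is $(\mathbf w_c,\mathbf w_c')$ plus the sum of the independent vectors

$$\boldsymbol\xi_j=\big(\delta^{-1}(\mathbf x_j-b_j\mathbf M_c\mathbf y_j),\ \bar\Delta b_j\mathbf z_j/\Delta\big),\qquad j\in c.$$

Apply Lemma 3 to this pair and $\mathbf q_c$, with $m=2N$. Conditionally, $\operatorname{Cov}(\mathbf p_c,\mathbf q_c)=\mathbf 0$ and $\operatorname{Cov}(\boldsymbol\zeta_c,\mathbf q_c)=\Delta\delta^{-1}(\sum_jb_j\mathbf A_j-\mathbf M_c)$. Also $\mathbb EV\le4B\delta^{-2}+\Delta^{-2}$ and $\max_jb_j\le N^{-0.45}\log N$. Averaging (13) and using (19) gives

$$\mathbb E\big\|\mathbb E[\mathbf q_c|\mathbf p_c,\boldsymbol\zeta_c,\mathbf s,\mathcal G]\big\|^2=d\,\tilde O\big(N^{(4L+3)\eta-7/60}\big).$$

Given $(\boldsymbol\zeta_c,\mathbf s,\mathcal G)$, the vector $\mathbf w_c'$ is still standard Gaussian and independent of $\bar{\mathbf z}_c$. The gradient of the conditional log-density of $\mathbf p_c$ is therefore

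$$-\Delta^{-1}\mathbb E[\mathbf w_c'|\mathbf p_c,\boldsymbol\zeta_c,\mathbf s,\mathcal G]=-\mathbf p_c+(\bar\Delta/\Delta)\,\mathbb E[\mathbf q_c|\mathbf p_c,\boldsymbol\zeta_c,\mathbf s,\mathcal G].$$

The second inequality in (12) now gives

$$I(\tilde{\mathbf y}_c;\boldsymbol\zeta_c|\mathbf s_k,\mathcal G)=I(\mathbf p_c;\boldsymbol\zeta_c|\mathbf s,\mathcal G)\le\alpha d,\qquad\alpha=\tilde O\big(N^{(4L+7)\eta-7/60}\big).$$

Next, write $\mathbf y_j=b_j(\tilde{\mathbf y}_c+\Delta\mathbf q_c)+(\mathbf z_j-b_j\bar{\mathbf z}_c)$. This shows that, given $\mathcal G$, each $\boldsymbol\zeta_c$ is generated from $\tilde{\mathbf y}_c$ by randomness that is independent of $(\mathbf s,\tilde{\mathbf y},\mathbf u)$ and independent across classes. Since $t\ge a_c/\bar\Delta^2$, Lemma 4 applies conditionally on $\mathcal G$. Averaging by Jensen's inequality, we obtain

$$I(\mathbf s,\tilde{\mathbf y};\boldsymbol\zeta|\mathcal G,\mathbf u)\le\sum_cI(\mathbf s_k,\tilde{\mathbf y}_c;\boldsymbol\zeta_c|\mathcal G,\mathbf u_k)\le dK(\alpha+\sqrt{2\alpha})=d\cdot o(1). \tag{20}$$

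Here $k$ is the cell of $c$. The last step holds because $K^2\alpha=\tilde O(N^{(12L+7)\eta-7/60})$ and $(12L+7)\eta\le31/400<7/60$.

*4) Bounding one rate:* Fix a destination $k$. Since $\delta^2\sum_c|\hat g_{kc}|^2\le\kappa$, we may realize its noise as

$$\mathbf n_k=\delta\sum_c\hat g_{kc}\mathbf w_c+\mathbf n'+\mathbf n'',$$

where $\mathbf n'$ and $\mathbf n''$ are fresh white Gaussian noises, of variances at least $1-2\kappa$ and exactly $\kappa$. Let $\hat{\mathbf x}_j$ be the estimate in Lemma 5 based on the $\mathbf u_\ell$ of relay $j$'s cell. Up to an additive function of $(\mathcal G,\mathbf u)$,

$$\mathbf r_k=\underbrace{\sum_c\hat g_{kc}\mathbf M_c\tilde{\mathbf y}_c+\mathbf n'}_{\mathbf l}+\delta\sum_c\hat g_{kc}\boldsymbol\zeta_c+(\boldsymbol\epsilon+\mathbf n''),$$

where

$$\boldsymbol\epsilon=\Delta\sum_c\hat g_{kc}\mathbf M_c\mathbf q_c+\sum_{j\text{ typical}}(g_{kj}-\hat g_{kj})(\mathbf x_j-\hat{\mathbf x}_j).$$

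The first sum in $\boldsymbol\epsilon$ has energy $d\,\tilde O(\Delta^2B)$, by (19). In the second, the terms $\mathbf x_j-\mathbb E[\mathbf x_j|\mathbf s]$ are orthogonal and contribute $d\,\tilde O(\Delta^2B)$. By Cauchy–Schwarz and Lemma 5, the terms $\mathbb E[\mathbf x_j|\mathbf s]-\hat{\mathbf x}_j$ contribute $d\,\tilde O(\Delta^2BN/t)$. Hence $\mathbb E\|\boldsymbol\epsilon\|^2=d\,\tilde O(N^{-\eta})$.

Reveal $(\mathcal G,\mathbf u)$, $\mathbf l$, $\boldsymbol\zeta$ and $\boldsymbol\epsilon+\mathbf n''$, in this order. The chain rule gives

$$I(\mathbf s_k;\mathbf r_k|\mathbf s_{-k})\le I(\mathbf s_k;\mathcal G,\mathbf u|\mathbf s_{-k})+I(\mathbf s_k;\mathbf l|\mathbf s_{-k},\mathcal G,\mathbf u)+I(\mathbf s,\tilde{\mathbf y};\boldsymbol\zeta|\mathcal G,\mathbf u)+\frac{\mathbb E\|\boldsymbol\epsilon\|^2}{2\kappa}. \tag{21}$$

The last two terms are $d\cdot o(1)$. To bound the second, define the following functions of $\mathcal G$:

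$$\mathbf H_k=\sum_{c\text{ in cell }k}\sqrt{a_c}\,\hat g_{kc}\mathbf M_c,\qquad\boldsymbol\Sigma_k=\mathbf I+\sum_{\text{all }c}\hat g_{kc}\mathbf M_c\mathbf M_c^T\hat g_{kc}^T .$$

Apart from a known term, $\mathbf l$ is $\mathbf H_k\mathbf s_k$ plus conditionally independent Gaussian noise of covariance at least $(1-2\kappa)\boldsymbol\Sigma_k$. Subtract $\mathbf H_k\mathbf u_k$, and then drop the conditioning on $\mathbf u$ in the differential entropy. Since $\mathbf s_k-\mathbf u_k$ is Gaussian and independent of $\mathcal G$, concavity gives

$$I(\mathbf s_k;\mathbf l|\mathbf s_{-k},\mathcal G,\mathbf u)\le n\log\Big(1+\frac{\Phi_k}{(1-2\kappa)t}\Big),\qquad\Phi_k\triangleq\mathbb E\,\tau(\mathbf H_k^T\boldsymbol\Sigma_k^{-1}\mathbf H_k).$$

Combine this with (18), (21) and Fano's inequality. Up to a factor tending to one with the block length,

$$\gamma_k\le(1+o(1))(\kappa+\Phi_k/N). \tag{22}$$

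*5) Combining the cells:* Fix a realization of $\mathcal G$ and $\epsilon>0$. Put $\mathbf F_k=\boldsymbol\Sigma_k^{-1}\mathbf H_k$ and $\mathbf Q_k=\nu_k\mathbf F_k\mathbf F_k^T/N+\epsilon\mathbf I$. In terms indexed by a class $c$, let $k$ denote its cell. Define

$$\boldsymbol\Omega_c=\hat g_{kc}^T\mathbf Q_k\hat g_{kc}+\sum_{\ell\ne k}\hat g_{\ell c}^T(\mathbf Q_\ell+\lambda\mathbf I)\hat g_{\ell c},\qquad\Lambda=\sum_c\sum_{\ell\ne k}|\hat g_{\ell c}|^2\tau(\mathbf M_c^T\mathbf M_c).$$

We use $\mathbf H_k^T\boldsymbol\Sigma_k^{-1}\mathbf H_k=2\mathbf F_k^T\mathbf H_k-\mathbf F_k^T\boldsymbol\Sigma_k\mathbf F_k$ and complete the square in each $\mathbf M_c$:

$$\begin{aligned}&\sum_k\frac{\nu_k}N\tau(\mathbf H_k^T\boldsymbol\Sigma_k^{-1}\mathbf H_k)-\lambda\Lambda-\epsilon\sum_k\tau(\boldsymbol\Sigma_k)\\&\quad=\sum_c\tau\Big(\frac{2\nu_k\sqrt{a_c}}N\mathbf F_k^T\hat g_{kc}\mathbf M_c-\mathbf M_c^T\boldsymbol\Omega_c\mathbf M_c\Big)-\sum_k\tau(\mathbf Q_k)\\&\quad\le\sum_c\nu_k\frac{a_c}N\,\tau\big(\hat g_{kc}^T\mathbf Q_k\hat g_{kc}\boldsymbol\Omega_c^{-1}\big)-\sum_k\tau(\mathbf Q_k).\end{aligned} \tag{23}$$

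Each trace in the last sum over $c$ lies in $[0,1]$. By (17), replacing $a_c/N$ with $\pi_c$ costs $o(1)$, and turns the sum into an expectation over a relay's gains in each cell. Restoring the unrounded moduli costs at most a factor $(1+\Delta)^2$. Including the atypical gains only increases the expectation.

Assign independent uniform phases to the zero gains as well. The vector of rounded phases is then independent of the moduli and has the same law in every cell. For each value of this vector, with rotations $\mathbf O_\ell$, the resulting expression is the objective in (4) at the matrices $\mathbf O_\ell^T\mathbf Q_\ell\mathbf O_\ell$. Hence (23) is at most $\Upsilon(\boldsymbol\nu,\lambda)+o(1)$, uniformly in $d$ and in the $\mathbf Q_\ell$.

Let $\epsilon\downarrow0$, and then average over $\mathcal G$. Since the moduli were rounded down, (16) and (19) give $\mathbb E\Lambda\le\theta|\mathcal E|$. Therefore

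$$\sum_k\nu_k\Phi_k/N\le\Upsilon(\boldsymbol\nu,\lambda)+\lambda\theta|\mathcal E|+o(1).$$

Together with (22), this proves (5). ■
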